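# Adjacent-Window Fluctuations of Spectral Projectors: An Elementary Proof of the Rate and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\widehat P_t$ be the top-$r$ spectral projector of the sample covariance of the last $W$ terms of an i.i.d. $N(0,\Sigma)$ sequence in $\mathbb R^n$. Suppose that $r$ is fixed, that the $r$ leading eigenvalues and the gap below them are of order $n$, and that the other eigenvalues are of order one. A recent manuscript shows that $\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\asymp r/W^2$ for large $W\ge C\log n$, and identifies the leading constant subject to an unproved continuity statement. We give a short, self-contained proof of both the rate and the constant. It has two ingredients: a deterministic inequality for pairs of symmetric matrices, derived from the Davis–Kahan Sylvester equation, and the sixth moment of a sum of independent variables. The inequality has no smallness hypothesis, so no exceptional events or tail bounds are needed. The proof also gives an $O(W^{-5/2})$ error term, uniformly in $n$, and removes the condition $W\ge C\log n$.

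## 1 Conventions on proof status

Our target is Theorem 5.1 of [1], which combines a rate (Theorem 3.10 there) with a sharp constant (Theorem 3.11 there, conditional on a deferred step). Both parts are proved below without that condition. Citations serve only to give credit: the proofs use the spectral theorem and the inequalities of Cauchy–Schwarz, Hölder and Minkowski.

In §3.1 we linearize the increment directly at $\Sigma$. In §3.2 we compute the required moments, and in §3.3 we combine the two. Section 4 accounts for the steps left open in [1]. Section 5 states the theorem and compares the argument with earlier ones.

## 2 Setup and assumptions

Let $1\le r<n$. For a symmetric $n\times n$ matrix $A$, let $P(A)$ be the orthogonal projector onto the span of $r$ orthonormal eigenvectors belonging to its $r$ largest eigenvalues. Ties may be resolved in any measurable way. Given observations $x_s\in\mathbb R^n$, put

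$$\widehat\Sigma_t=\frac1W\sum_{s=t-W+1}^{t}x_sx_s^\top,\qquad \widehat P_t=P(\widehat\Sigma_t).$$

The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and we assume throughout that $\delta=\lambda_r-\lambda_{r+1}>0$. The following hypotheses are those of [1].

**Assumption 2.1 (Static Gaussian null).** The observations $x_{t-W},\dots,x_t$ are independent with law $N(0,\Sigma)$.

**Assumption 2.2 (Bulk-plus-spikes spectrum).** We have $c_\lambda n\le\lambda_i\le C_\lambda n$ for $i\le r$, and $m\le\lambda_j\le M$ for $j>r$.

**Assumption 2.3 (Eigengap).** We have $\delta\ge c_\delta n$.

The rank $r$ and the positive *spectral constants* $c_\lambda,C_\lambda,m,M,c_\delta$ do not vary with $n$ or $W$. Define

$$\mathfrak d_{\rm sub}=\mathfrak d_{\rm sub}(\Sigma,r)=2\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad \kappa=\frac{\operatorname{tr}\Sigma}{\delta}\ge1 .$$

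We work in an orthonormal basis in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, so that $\Pi=P(\Sigma)$ projects onto the first $r$ coordinates.

The only matrix norm used is the Frobenius norm, written $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. It is submultiplicative, and multiplying by an orthogonal projector does not increase it. For a random matrix or scalar $Z$, write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. If $P,Q$ are orthogonal projectors of rank $r$ and $Q^\perp=I-Q$, then

$$\|P-Q\|^2=2\,(r-\operatorname{tr}PQ)=2\,\|PQ^\perp\|^2. \tag{1}$$

It therefore suffices to study the product $\widehat P_t\widehat P_{t-1}^\perp$.

## 3 Results proved here

### 3.1 A linearization with no smallness hypothesis

We start from a known form of the Davis–Kahan bound [2, 3]. Its proof is the curvature argument of Vu and Lei [4, Lemma 4.2]; see also Reiss and Wahl [5, §2.2].

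**Lemma 3.1 (Distance to the population projector).** *Every symmetric $A$ satisfies $\|P(A)-\Pi\|\le2\|A-\Sigma\|/\delta$.*

*Proof.* Let $P=P(A)$. Its diagonal entries lie in $[0,1]$ and sum to $r$. By (1), both $\sum_{i\le r}(1-P_{ii})$ and $\sum_{j>r}P_{jj}$ equal $\frac12\|P-\Pi\|^2$. Hence

$$\langle\Sigma,\Pi-P\rangle=\sum_{i\le r}\lambda_i(1-P_{ii})-\sum_{j>r}\lambda_jP_{jj}\ge\frac\delta2\|P-\Pi\|^2 .$$

The same computation in an eigenbasis of $A$, whose gap is nonnegative, gives $\langle A,P-\Pi\rangle\ge0$. Adding, we get $\frac\delta2\|P-\Pi\|^2\le\langle A-\Sigma,P-\Pi\rangle$, and Cauchy–Schwarz finishes the proof. □

Define a linear map $\mathcal T$ on $n\times n$ matrices by

$$(\mathcal TZ)_{ij}=\frac{Z_{ij}}{\lambda_i-\lambda_j}\quad\text{if } i\le r<j,\qquad (\mathcal TZ)_{ij}=0\quad\text{otherwise}.$$

Comparing entries shows that

$$\|\mathcal TZ\|\le\|Z\|/\delta,\qquad \mathcal T(\Pi Z\Pi^\perp)=\mathcal TZ,\qquad \mathcal T(\Sigma Z-Z\Sigma)=\Pi Z\Pi^\perp . \tag{2}$$

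**Proposition 3.2 (Two-matrix linearization).** *Let $A,B$ be any symmetric matrices, and set*

$$\varepsilon=\frac{\|A-\Sigma\|+\|B-\Sigma\|}{\delta},\qquad h=\frac{\|A-B\|}{\delta}.$$

*Then*

$$\big\|P(A)P(B)^\perp-\mathcal T(A-B)\big\|\le5\varepsilon h+24\varepsilon^3 .$$

*Proof.* Write $P=P(A)$, $Q=P(B)$, $X=PQ^\perp$ and $H=A-B$. For any matrix $Z$, let

$$R(Z):=PZQ^\perp-\Pi Z\Pi^\perp=(P-\Pi)ZQ^\perp+\Pi Z(\Pi-Q).$$

By Lemma 3.1, $\|R(Z)\|\le2\varepsilon\|Z\|$.

Since $A$ commutes with $P$ and $B$ commutes with $Q$, we have $AX-XB=PHQ^\perp$. This is the Sylvester equation of Davis and Kahan [2]. Rewrite it as

$$\Sigma X-X\Sigma=\Pi H\Pi^\perp+R(H)-(A-\Sigma)X+X(B-\Sigma)$$

and apply $\mathcal T$. By (2) and $X=PXQ^\perp$, the left side becomes $\Pi X\Pi^\perp=X-R(X)$. Thus

$$X-\mathcal TH=R(X)+\mathcal T\big[R(H)-(A-\Sigma)X+X(B-\Sigma)\big].$$

Taking norms,

$$\|X-\mathcal TH\|\le2\varepsilon\|X\|+2\varepsilon h+\varepsilon\|X\|=3\varepsilon\|X\|+2\varepsilon h. \tag{3}$$

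We use (3) twice. First, $\|X\|\le\|P-Q\|\le2\varepsilon$ by (1) and Lemma 3.1, and $h\le\varepsilon$. So the right side of (3) is at most $8\varepsilon^2$, and

$$\|X\|\le\|\mathcal TH\|+8\varepsilon^2\le h+8\varepsilon^2 .$$

Substituting this improved bound into (3) gives the claim. □

For adjacent windows, $\varepsilon$ has size $W^{-1/2}$ and $h$ has size $W^{-1}$. Both error terms then have size $W^{-3/2}$, against $W^{-1}$ for the linear term. The next two lemmas make this precise.

### 3.2 A moment bound and the exact linearized variance

**Lemma 3.3 (Sixth moment).** *There is an absolute constant $K$ such that, for every $k\ge1$ and independent $x_1,\dots,x_k\sim N(0,\Sigma)$,*

$$\Big\|\sum_{s=1}^k(x_sx_s^\top-\Sigma)\Big\|_{L^6}\le K\sqrt k\,\operatorname{tr}\Sigma .$$

*Proof.* Call the sum $S$ and fix $i,j$. Then $S_{ij}=\sqrt{\lambda_i\lambda_j}\sum_s\xi_s$, where the $\xi_s$ are independent copies of $g_ig_j-\mathbf 1_{i=j}$ with $g\sim N(0,I)$. They are centered, and $\mathbb E\xi_1^6$ is bounded by an absolute constant.

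In the expansion of $\mathbb E(\sum_s\xi_s)^6$, a term vanishes if some index occurs exactly once. The remaining terms involve at most three distinct indices, so there are at most $3^6k^3$ of them. By Hölder's inequality each is at most $\mathbb E\xi_1^6$. Hence $\|S_{ij}^2\|_{L^3}\le K^2k\lambda_i\lambda_j$ for an absolute constant $K$. Minkowski's inequality gives

$$\|S\|_{L^6}^2=\Big\|\sum_{i,j}S_{ij}^2\Big\|_{L^3}\le K^2k\sum_{i,j}\lambda_i\lambda_j=K^2k(\operatorname{tr}\Sigma)^2 .\qquad\square$$

The next computation is standard and also appears in [1, Proposition 3.5].

**Lemma 3.4 (Linearized variance).** *Under Assumption 2.1, the increment $H=\widehat\Sigma_t-\widehat\Sigma_{t-1}$ satisfies $\mathbb E\|\mathcal TH\|^2=\mathfrak d_{\rm sub}/W^2$.*

*Proof.* We have $WH=x_tx_t^\top-x_{t-W}x_{t-W}^\top$. For $i\ne j$, the entry $WH_{ij}$ is a difference of two independent centered variables, each of variance $\lambda_i\lambda_j$. So $\mathbb EH_{ij}^2=2\lambda_i\lambda_j/W^2$. Divide by $(\lambda_i-\lambda_j)^2$ and sum over $i\le r<j$. □

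### 3.3 Rate and constant

One inequality contains the upper bound, the lower bound and the constant.

**Theorem 3.5 (Finite-sample expansion).** *There is an absolute constant $C_0$ such that, under Assumption 2.1 with $\delta>0$, for every $W\ge1$,*

$$\Big|\,W\,\|\widehat P_t-\widehat P_{t-1}\|_{L^2}-\sqrt{2\mathfrak d_{\rm sub}}\,\Big|\le\frac{C_0\kappa^3}{\sqrt W}.$$

*Proof.* Apply Proposition 3.2 with $A=\widehat\Sigma_t$ and $B=\widehat\Sigma_{t-1}$, so that $X=\widehat P_t\widehat P_{t-1}^\perp$. Use Lemma 3.3 with $k=W$ for each window, and with $k=1$ for each term of $WH=(x_tx_t^\top-\Sigma)-(x_{t-W}x_{t-W}^\top-\Sigma)$. This gives

$$\|\varepsilon\|_{L^6}\le2K\kappa W^{-1/2},\qquad \|h\|_{L^3}\le\|h\|_{L^6}\le2K\kappa W^{-1}.$$

By Hölder's inequality and $\kappa\ge1$,

$$\|X-\mathcal TH\|_{L^2}\le5\|\varepsilon\|_{L^6}\|h\|_{L^3}+24\|\varepsilon\|_{L^6}^3\le(20K^2+192K^3)\,\kappa^3W^{-3/2}.$$

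Now $\|\widehat P_t-\widehat P_{t-1}\|_{L^2}=\sqrt2\,\|X\|_{L^2}$ by (1), and $\|\mathcal TH\|_{L^2}=\sqrt{\mathfrak d_{\rm sub}}/W$ by Lemma 3.4. The triangle inequality in $L^2$ completes the proof. □

## 4 The deferred steps of [1]

Deferred step 4.1 of [1] asks for continuity of a variance coefficient evaluated at the random covariance of the shared observations. It is needed there because the projectors are expanded around that random matrix. Our linear term involves only the deterministic map $\mathcal T$. We neither prove nor use the continuity statement, and the conclusion it was meant to support follows from Theorem 3.5.

Deferred step 4.2 of [1] proposes a minimax bound for estimating a change in the population projector. It is a separate assertion, not part of Theorem 5.1 there, and we do not address it.

## 5 Combined statement

**Theorem 5.1 (Adjacent-window projector increment).** *Under Assumptions 2.1–2.3, with $r$ fixed,*

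$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=\frac{2\,\mathfrak d_{\rm sub}(\Sigma,r)}{W^2}+O(W^{-5/2}),\qquad \mathfrak d_{\rm sub}(\Sigma,r)=\Theta(r).$$

*In particular, there are $c,C,W_0>0$ such that, for all $W\ge W_0$ and all $n>r$,*

$$c\,\frac r{W^2}\le\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\le C\,\frac r{W^2}.$$

*All constants depend only on $r$ and the spectral constants.*

*Proof.* The assumptions give $\kappa\le(rC_\lambda+M)/c_\delta$ and, for $i\le r<j$,

$$\frac m{C_\lambda n}\le\frac{\lambda_j}{\lambda_i}\le\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\le\frac{C_\lambda M}{c_\delta^2\,n}.$$

There are $r(n-r)$ such pairs, and $1/(r+1)\le(n-r)/n\le1$. Hence $\mathfrak d_{\rm sub}=\Theta(r)$. (If $n\ge2r$, then $(n-r)/n\ge1/2$, and the constants in this comparison do not depend on $r$.)

Since $\kappa$ and $\mathfrak d_{\rm sub}$ are bounded, Theorem 3.5 gives, after squaring,

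$$W^2\,\mathbb E\|\widehat P_t-\widehat P_{t-1}\|^2=2\mathfrak d_{\rm sub}+O(W^{-1/2}).$$

Since $\mathfrak d_{\rm sub}$ is also bounded below, the error is at most $\mathfrak d_{\rm sub}$ once $W\ge W_0$. This proves the two-sided bound. □

Theorem 5.1 contains Theorems 3.10, 3.11 and 5.1 of [1]. The factor $(W/(W-1))^2$ in one form of Theorem 3.11 changes the leading term by only $O(W^{-3})$.

**Remark 5.2 (What the proof dispenses with).** The proof of the rate in [1] conditions on the shared observations and imports a second-order projector expansion that holds for small perturbations. To stay where that expansion applies, it uses operator-norm concentration for sample covariances, a weighted $\chi^2$ tail bound and Gaussian hypercontractivity. It also needs two-sided bounds on a random variance coefficient, obtained from the inequalities of Weyl and Ky Fan. The constant requires the deferred continuity step in addition.

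None of these steps occurs above. The term $24\varepsilon^3$ makes Proposition 3.2 true for every sample, even one whose empirical gap is zero, so the inequality can be integrated as it stands.

**Remark 5.3 (Earlier work).** The leading constant is not new. Besides [1], Koman [6, Proposition 2] states the same first-order formula for windows with a general stride, in fixed dimension and with simple eigenvalues. The accompanying remainder bound [6, Proposition 3] comes from a contour expansion of each window separately. It is of order $1/W$, the size of the adjacent increment itself, so it could not replace Proposition 3.2.

The closest precedent we know for Proposition 3.2 is due to Koltchinskii and Lounici [7, Lemma 4], restated in [8, Lemma 2]. Working with Riesz integrals and resolvent series, they show that the remainder in the linear expansion of a spectral projector is Lipschitz with a small constant. This is the operator-norm analogue of our term $\varepsilon h$. Their lemma concerns a single, possibly multiple, eigenvalue and perturbations smaller than a fraction of the gap. To use it here, one would extend it to a group of eigenvalues and treat large perturbations separately with a tail bound. Its advantage is the operator norm, which is more economical when the effective rank is large; under Assumption 2.2 the effective rank is bounded.

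The general idea of replacing resolvent expansions by projector algebra and a recursive inequality appears in Reiss and Wahl [5] and Jirak and Wahl [9], who compare one empirical projector with its population counterpart. What this note adds is the unrestricted two-matrix inequality of Proposition 3.2 and the resulting proof of Theorem 5.1.
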